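\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bg}{\bm{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nk}{\mathcal{N}^{\kappa}_{i}}
\newcommand{\dt}{d_{\mathrm{tot}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}
\title{A Sharp Horizon Threshold for Distributed Policy Gradient in Networked Multi-agent Reinforcement Learning from Human Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In networked multi-agent reinforcement learning (NMARL) from human feedback, each agent learns from comparisons of $H$-step trajectories of its $\kappa$-hop neighborhood. The resulting gradient bias is exponentially small in $\kappa$ and $H$, which suggests that longer trajectories can only help. We ask how much return such training can destroy, and determine the worst case exactly for the mean dynamics on every connected network. If $H\le\kappa+2$, or if every evaluator sees the whole network, the worst-case loss is the fraction $\gamma^{H}$ of the range of possible returns, where $\gamma$ is the discount factor. In all other cases it is the entire range. The failure persists for tabular softmax policies with two actions and a bounded number of states per agent. On every bounded-degree network of diameter greater than $\kappa$, and for $H\ge\max\{\kappa+3,13\}$, training can start at a global optimum and permanently lose almost all of its advantage over random play. This happens although all agents but one follow the exact gradient, and the remaining agent has bias $\mathcal{O}(\gamma^{\kappa})$. The shortest training time in which a constant loss can occur is $\gamma^{-2\kappa}$, up to factors polynomial in the number of agents. The failure also occurs for the sampled algorithm, with polynomially many comparisons.
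\end{abstract}
\end{frontmatter}

\section{Introduction}
Reinforcement learning is widely used to control large networked systems, in which no agent can observe the global state. The usual remedy is truncation: since influence decays with graph distance, an agent can approximate its policy gradient from its $\kappa$-hop neighborhood \citep{Qu2020}. When rewards are hard to specify, they can be replaced by human comparisons of trajectories \citep{Christiano2017,ZhangYing2024}.

\citet{Dai2026} combine these ideas. The evaluators of agent $i$ compare \emph{spatiotemporally truncated trajectories}, which show the $\kappa$-hop neighborhood of $i$ for $H$ steps, and the answers drive a zeroth-order policy gradient method. Their analysis bounds the gradient bias by a multiple of $(H+1)\gamma^{H}+2\gamma^{\kappa+1}$ and concludes approximate stationarity. The two truncation parameters enter separately, and the experiments take $H$ much larger than $\kappa$. Other recent analyses of NMARL also account for localization by an additive error term \citep{Wang2026,Zhang2026}. The second of these exhibits suboptimal stationary points as well, which are present even with exact gradients.

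However, feedback is often used to fine-tune a policy that is already good, and then the first requirement is that training should not spoil it. Approximate stationarity gives no such guarantee. Each agent answers to its own evaluators, so the agents need not ascend a common function, and the return may decrease slowly for a long time.

\begin{table*}[t]
\centering
\caption{Comparison with the closest earlier results.}\label{tab:comparison}
\scriptsize
\begin{tabular}{llll}
\toprule
Reference & Dynamics & Perturbation & Conclusion\\
\midrule
\citet{Qu2020,Dai2026} & Truncated policy gradient & Exponentially small & Small gradient norm\\
\citet{Nota2020} & Single-agent policy gradient & Omitted discount factor & Can reach a worst policy\\
\citet{Brown2017} & Best reply, log-linear & One weakly coupled player hidden & Can reach arbitrarily bad states\\
Theorem~\ref{thm:threshold} & Truncated policy gradient & Exponentially small & Exact loss for all $(\G,\kappa,H)$\\
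Theorem~\ref{thm:softmax} & The same, tabular softmax & Exponentially small, one agent & Constant loss at fixed local size\\
\bottomrule
\end{tabular}
\end{table*}

Slow deterioration is known in other settings; see Table~\ref{tab:comparison}. \citet{Balcan2013} show that small adversarial fluctuations of costs can lead best-response dynamics from good states to bad ones. Closest to our work, \citet{Brown2017} show that hiding one weakly coupled player from one other player can make best-reply and log-linear learning arbitrarily bad. For log-linear learning they also show that the harm is limited by the number of action profiles, and that identical-interest games remain well behaved if the player is hidden from everyone. \citet{Nota2020} show that a common single-agent update is not a gradient and can converge to a worst policy. In the positive direction, small perturbations of a \emph{fixed} potential have limited effect \citep{Candogan2013,Tadic2017}, with constants that depend on that potential.

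These results leave three issues open for truncated feedback. (i)~\textbf{Interaction of the truncations.} The perturbation is not arbitrary: it is generated by $\kappa$, $H$ and the network. (ii)~\textbf{Bounded local complexity.} A bias of order $\gamma^{\kappa}$ can cause a constant loss only along an exponentially long and nearly flat path. It is unclear that softmax agents with a fixed number of states and actions admit such a path. (iii)~\textbf{Time scale.} A loss matters only if it occurs within the training budget. We therefore ask: \emph{for which $\kappa$ and $H$ can learning from truncated trajectories destroy a good policy, and how quickly?}

Our contributions are as follows.
\begin{enumerate}
\item \textbf{Interaction of the truncations.} We compute the worst-case loss for every connected network and all $\kappa,H\ge1$. Unless every evaluator sees the whole network, it decreases exponentially up to $H=\kappa+2$ and jumps to its largest possible value at $H=\kappa+3$.
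\item \textbf{Bounded local complexity.} Our main result realizes a loss independent of $\kappa$, $H$ and the network size with tabular softmax policies, two actions and boundedly many local states. Training starts at a global optimum, and only one agent has a biased gradient.
\item \textbf{Time scale.} The shortest training time for a constant loss is $\gamma^{-2\kappa}$, up to factors polynomial in the number of agents. The sampled algorithm exhibits the loss with polynomially many comparisons.
\end{enumerate}

Section~\ref{sec:problem} describes the model, and Section~\ref{sec:algorithm} describes the algorithm and its mean dynamics. Section~\ref{sec:analysis} states the results, Section~\ref{sec:chain} illustrates them, and Section~\ref{sec:conclusions} concludes. The longer proofs are in the Appendix.

\textbf{Notations}: $\|\cdot\|$ is the Euclidean or operator norm. The imaginary unit is $\imath$, and $\mathbb{C}$ is identified with $\mathbb{R}^{2}$ when taking gradients. The letters $c,C$ denote positive constants whose values may change from line to line.

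\section{NMARL problem}\label{sec:problem}
\subsection{The model of NMARL}
We use the model of \citet{Dai2026}. There are $N$ agents on a connected undirected graph $\G$. For $\kappa\ge1$, let $\Nk=\{j:\dist(i,j)\le\kappa\}$, and let $\mathcal{N}_i=\mathcal{N}_i^{1}$. Agent $i$ has finite state and action spaces. The initial global state has distribution $\bm\rho$. At step $h$, the agents independently draw
\begin{align*}
a_{i,h}&\sim\pi_i(\cdot|s_{i,h},\theta_i),\\
s_{i,h+1}&\sim\mathcal{P}_i(\cdot|s_{\mathcal{N}_i,h},a_{i,h}),
\end{align*}
and agent $i$ earns $r_{i,h}=r_i(s_{i,h},a_{i,h})$. The joint parameter is $\bth=(\theta_i)_i\in\mathbb{R}^{\dt}$, and the objective is
\begin{equation}\label{eq:J}
J(\bth)=\frac1N\sum_{j=1}^{N}\sum_{h=0}^{\infty}\gamma^{h}\,\E_{\bth}[r_{j,h}],
\end{equation}
where $\gamma\in(0,1)$.

\begin{assumption}\label{as:reward}
All rewards satisfy $|r_i|\le R$.
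\end{assumption}
\begin{assumption}\label{as:policy}
Each $\log\pi_i$ is twice continuously differentiable in $\theta_i$. For some $B$, its gradient and Hessian have norms at most $B$ and $B^{2}$.
\end{assumption}

An \emph{instance} on $\G$ is a choice of spaces, kernels, rewards, $\bm\rho$ and policies satisfying both assumptions, with $R$ and $\gamma$ fixed. Its returns lie in an interval of length $2R/(1-\gamma)$. The \emph{tabular softmax} policy $\pi_i(a|s,\theta_i)\propto\exp(\theta_{i,s,a})$ satisfies Assumption~\ref{as:policy} with $B=\sqrt2$.

\subsection{Truncated objectives}
The objective visible to the evaluators of agent $i$ is
\[
\widehat J_i(\bth)=\frac1N\sum_{j\in\Nk}\sum_{h=0}^{H-1}\gamma^{h}\,\E_{\bth}[r_{j,h}].
\]
The \emph{truncated policy gradient} is $\bg=(g_i)_i$, where $g_i=\nabla_{\theta_i}\widehat J_i$. We write $J_H$ for the sum \eqref{eq:J} restricted to $h<H$.

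\section{Distributed zeroth-order policy gradient and its mean dynamics}\label{sec:algorithm}
\subsection{Feedback mechanism and algorithm}
For a joint trajectory $\tau$, let $\hat r_i(\tau)=\frac1N\sum_{j\in\Nk}\sum_{h<H}\gamma^{h}r_{j,h}$. An evaluator of agent $i$ prefers $\tau_1$ to $\tau_0$ with probability $\sigma(\hat r_i(\tau_1)-\hat r_i(\tau_0))$, independently of the other evaluators.

\begin{assumption}\label{as:link}
The link $\sigma$ is known and strictly increasing, with $\sigma(0)=1/2$. All preference probabilities lie in an interval $[\Delta,1-\Delta]$ on which $\sigma^{-1}$ is defined and $L_\sigma$-Lipschitz.
\end{assumption}

We refer to the algorithm of \citet{Dai2026} as DZOPG. Its iterations $n=0,\dots,T-1$ have three steps.

\textbf{Step 1. Perturbation}: each agent draws a standard Gaussian vector $v_{i,n}$, and $\bm v_n=(v_{i,n})_i$.

\textbf{Step 2. Comparison}: the agents generate $K$ pairs of trajectories under $\bth_n$ and $\bth_n+\mu\bm v_n$. For pair $k$, agent $i$ records the fraction $\hat p_i^{n,k}$ of its $M$ evaluators who prefer the perturbed trajectory, trimmed to $[\Delta,1-\Delta]$.

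\textbf{Step 3. Update}: $\theta_{i,n+1}=\theta_{i,n}+\alpha\hat g_{i,n}$, where
\[
\hat g_{i,n}=\frac1{K\mu}\sum_{k=1}^{K}\sigma^{-1}(\hat p_i^{n,k})\,v_{i,n}.
\]

\subsection{Mean dynamics and worst-case loss}
In the training time $t=n\alpha$, the mean dynamics of DZOPG with accurate estimates is the flow $\dot{\bth}=\bg(\bth)$. To allow for sampling errors, we call an absolutely continuous curve an \emph{$\eta$-path} if $\|\dot{\bth}-\bg(\bth)\|\le\eta$ almost everywhere. The next lemma is a quantitative form of the standard ODE method \citep{Benaim1999}.

\begin{lemma}\label{lem:track}
Suppose Assumptions~\ref{as:reward}--\ref{as:link} hold. Let $\eta,p\in(0,1]$ and $\bar t\ge1$. There is a number $\Pi$, polynomial in $N,\dt,\bar t,1/\eta,1/p$ for fixed $R,B,\gamma,L_\sigma$, with the following property. If
\begin{equation}\label{eq:tuning}
\mu\le1/\Pi,\quad M\ge\Pi/\mu^{2},\quad\alpha\le\mu^{2}/\Pi,
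\end{equation}
$K\ge1$ and $1\le\alpha T\le\bar t$, then with probability at least $1-p$ some $\eta$-path on $[0,\alpha T]$ joins $\bth_0$ to $\bth_T$.
\end{lemma}

The proof is in Appendix~\ref{app:track}. We define the \emph{worst-case loss}
\[
\mathcal{L}(\G,\kappa,H)=\sup\,\big[J(\bth(0))-J(\bth(t))\big],
\]
where the supremum is over instances on $\G$, solutions of $\dot{\bth}=\bg(\bth)$, and times $t\ge0$. For exact gradient ascent this quantity would be zero.

\section{Loss analysis}\label{sec:analysis}
\subsection{Auxiliary results}
We call $(\kappa,H)$ \emph{subcritical} if $\kappa\ge\min\{H-2,\diam\G\}$, and \emph{supercritical} otherwise.

\begin{lemma}\label{lem:local}
Suppose Assumptions~\ref{as:reward}--\ref{as:policy} hold.

(i) If $(\kappa,H)$ is subcritical, then $\bg=\nabla J_H$.

(ii) Let $h_0=\min\{H,\kappa+2\}$. In all cases,
\begin{equation}\label{eq:beta}
\|g_i-\nabla_{\theta_i}J\|\le\beta:=\frac{BR(h_0+1)\gamma^{h_0}}{(1-\gamma)^{2}}.
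\end{equation}
\end{lemma}

The proof, in Appendix~\ref{app:local}, is the finite-speed-of-influence argument of \citet{Qu2020}. Part (ii) is a variant of Theorem~1 of \citet{Dai2026}. Its bound is the same for $H=\kappa+2$ and $H=\kappa+3$.

\subsection{The horizon threshold}
\begin{theorem}\label{thm:threshold}
For every connected $\G$ and all $\kappa,H\ge1$,
\[
\mathcal{L}(\G,\kappa,H)=\frac{2R}{1-\gamma}\times
\begin{cases}
\gamma^{H}&\text{if subcritical},\\
1&\text{if supercritical}.
\end{cases}
\]
Moreover:

(i) In the subcritical case, every $\eta$-path satisfies
\[
J(\bth(t))\ge J(\bth(0))-\frac{2R\gamma^{H}}{1-\gamma}-\frac{\eta^{2}t}{4}.
\]

(ii) In the supercritical case, let $\epsilon\in(0,1)$ and $\bar J=(1-\epsilon)R/(1-\gamma)$. There are an instance with $J(\bm0)\ge\bar J$ and an $\eta>0$ such that every $\eta$-path on $[0,\infty)$ from $\bm0$ satisfies
\[
\liminf_{t\to\infty}J(\bth(t))\le-\bar J,\quad\limsup_{t\to\infty}J(\bth(t))\ge\bar J.
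\]
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. Part (ii) rests on a transfer of reward. Two adjacent agents jointly determine a payment to one of them, and a distant agent repays it with interest $\kappa$ steps later. The transfer cancels in $J$. The evaluators of one of the two agents see the repayment, while those of the other do not.

This disagreement makes the two policies chase each other around a circle, as in models of non-reciprocal interaction \citep{Fruchart2021}. The pair acts as a weak motor that never stops. For $H\le\kappa+2$ no evaluator sees the repayment, and the motor disappears.

\begin{remark}
The condition $H\le\kappa+2$ says that an agent's window contains everything the agent can influence within the horizon. It resembles the condition of \citet{CFL1928} for difference schemes, in that a small local error does not ensure stability when the condition fails. That hiding more can help parallels Theorem~12 of \citet{Brown2017}.
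\end{remark}

\begin{remark}
\citet{Dai2026} also assume that discounted state-action visitation probabilities are bounded away from zero. The instance in (ii) can be made to satisfy this. Its action probabilities are bounded below, and mixing $\bm\rho$ with a small multiple of the uniform distribution changes $J$ and $\bg$ by uniformly small amounts.
\end{remark}

\subsection{Tabular softmax policies}
The instance in Theorem~\ref{thm:threshold}(ii) uses a policy class that has a long, nearly flat direction built into it. Our main result shows that the network can produce such a direction from the standard policy class, with local models of fixed size.

\begin{theorem}\label{thm:softmax}
Fix $\gamma,\epsilon\in(0,1)$ and $D\ge2$. There are $c,C>0$, depending only on $\gamma,\epsilon,D$, with the following property. Let $\G$ be connected with maximum degree at most $D$, let $1\le\kappa<\diam\G$, and put $\delta_0=\min\{\gamma^{\kappa},1/N\}$. Then there is a tabular softmax instance on $\G$, with two actions and at most $C$ states per agent, such that for every $H\ge\max\{\kappa+3,13\}$:

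(i) $J$ has a global maximizer $\bth^\star$ with value $J^\star\ge cR$, and the uniformly random policy has value $0$.

(ii) $g_i=\nabla_{\theta_i}J$ for all agents except one. For that agent, $\|g_i-\nabla_{\theta_i}J\|\le2R\gamma^{\kappa}/N$.

(iii) Every $\eta$-path from $\bth^\star$ with $\eta\le cR\delta_0^{2}/N$ satisfies
\[
J(\bth(t))\le\epsilon J^\star\quad\text{for all }t\ge t_\star:=\frac{CN^{3}}{R\delta_0^{2}}.
\]
\end{theorem}

The proof is in Appendices~\ref{app:gear} and~\ref{app:softmax}. The action probabilities encode a chain of points near the unit circle, which we call rotors. The transfer applies a torque of order $\delta_0$ to the first rotor.

Next come $\mathcal{O}(\log(1/\delta_0))$ rotors, each rewarded for turning at half the speed of its predecessor. They act as a gear train and amplify the torque to order one. The use of frequency doubling to create an exponentially long valley is borrowed from Nesterov's Chebyshev--Rosenbrock function; see \citet{Gurbuzbalaban2012}.

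The remaining rotors are rewarded for being aligned. They form a torsion spring that runs through the whole network. The amplified torque twists every link of the spring, so the loss survives the division by $N$ in \eqref{eq:J}. The main difficulty is to show that no gear slips, since the spring stores far more energy than one slip requires.

\subsection{Training time and the sampled algorithm}
\begin{corollary}\label{cor:time}
For every instance and every $\eta$-path,
\[
J(\bth(t))\ge J(\bth(0))-(\sqrt N\beta+\eta)^{2}t/4.
\]
In the setting of Theorem~\ref{thm:softmax}, the infimum over tabular softmax instances of the time in which the flow can lose $(1-\epsilon)cR$ therefore lies between constant multiples of $\gamma^{-2\kappa}/(RN^{3})$ and $N^{5}\gamma^{-2\kappa}/R$.
\end{corollary}

Indeed, $\dot{\bth}=\nabla J+e$ with $\|e\|\le\sqrt N\beta+\eta$, and $\langle\nabla J,\nabla J+e\rangle\ge-\|e\|^{2}/4$. The lower bound on the time follows from \eqref{eq:beta} and $\kappa+2\le N$. The upper bound is $t_\star$.

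\begin{corollary}\label{cor:algorithm}
Consider the instance of Theorem~\ref{thm:softmax} under Assumption~\ref{as:link}. Run DZOPG from $\bth^\star$ with any $K\ge1$, with $\max\{1,t_\star\}\le\alpha T\le\bar t$, and with the tuning \eqref{eq:tuning} for a suitable $\Pi$ polynomial in $N,\gamma^{-\kappa},\bar t,1/p$. With probability at least $1-p$:

(i) if $H=\kappa+2$, then $J(\bth_T)\ge J^\star-3R\gamma^{\kappa+2}/(1-\gamma)$;

(ii) if $H\ge\max\{\kappa+3,13\}$, then $J(\bth_T)\le\epsilon J^\star$.
\end{corollary}

This follows from Theorems~\ref{thm:threshold}(i) and~\ref{thm:softmax}(iii), by applying Lemma~\ref{lem:track} with $\eta$ equal to the minimum of $1$, $cR\delta_0^{2}/N$ and $(R\gamma^{\kappa+2}/\bar t)^{1/2}$. For large $\kappa$, showing the evaluators one additional step thus turns a negligible loss into the loss of almost all of $J^\star$. Increasing $K$ or $M$ does not prevent this.

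\begin{remark}
If a long horizon is required, a dead zone restores monotonicity of the flow. Let $\dot\theta_i=\max\{0,1-\beta/\|g_i\|\}\,g_i$. Agent $i$ moves only when $\|g_i\|>\beta$, and then $\langle\nabla_{\theta_i}J,g_i\rangle\ge\|g_i\|(\|g_i\|-\beta)>0$. Hence $J$ never decreases.
\end{remark}

\section{Illustration on chain networks}\label{sec:chain}
Take a chain of $100$ agents with $\gamma=0.9$ and $\kappa=50$. By Theorem~\ref{thm:threshold}, the worst-case loss at $H=52$ is about $0.42\%$ of the range of returns. At $H=53$ it is $100\%$, although the factor $(H+1)\gamma^{H}+2\gamma^{\kappa+1}$ in the earlier bias bound has decreased.

The main experiments of \citet{Dai2026} use chains with $(N,\kappa,H)=(4,1,20)$ and $(20,1,50)$. Both settings satisfy the hypotheses of Theorem~\ref{thm:softmax}. We do not claim that their particular environments deteriorate. Our instances are designed for the purpose, and the constant $c$ is very small.

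\section{Conclusions}\label{sec:conclusions}
The radius and the horizon of truncated feedback should be chosen together. Whenever $\kappa<\diam\G$, the horizon $H=\kappa+2$ uniquely minimizes the worst-case loss. With longer horizons, an exponentially small bias at one agent can undo an optimal policy throughout the network. Our results for the sampled algorithm concern the small-step regime \eqref{eq:tuning}, and the softmax construction needs $H\ge13$. It remains open whether the sampling noise at larger step sizes can suppress the drift, and which natural classes of rewards exclude it.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:track}}\label{app:track}
The score of a trajectory up to step $h$ with respect to $\theta_i$ has norm at most $(h+1)B$. Differentiating its likelihood gives
\begin{equation}\label{eq:score}
\|\nabla_{\theta_i}\E[r_{j,h}]\|\le(h+1)BR
\end{equation}
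and $\|\nabla^{2}\E[r_{j,h}]\|\le2N(h+1)^{2}B^{2}R$. Hence each $\nabla\widehat J_i$ is $L$-Lipschitz with $L=4NB^{2}R/(1-\gamma)^{3}$. Also, $\bg$ is $\sqrt NL$-Lipschitz and $\|\bg\|\le\bar g:=\sqrt NBR/(1-\gamma)^{2}$.

Trimming does not increase the distance to the true preference probability. Given the trajectories, $\sigma^{-1}(\hat p_i^{n,k})$ therefore differs from $\hat r_i(\tau_1)-\hat r_i(\tau_0)$ by at most $L_\sigma/(2\sqrt M)$ in mean absolute value. Gaussian integration by parts gives
\[
\E\big[(\widehat J_i(\bth+\mu\bm v)-\widehat J_i(\bth))v_i\big]=\mu\,\E\big[g_i(\bth+\mu\bm v)\big].
\]
Thus $\hat{\bg}_n=\bg(\bth_n)+b_n+\xi_n$, where $\xi_n$ is a martingale difference and
\[
\|b_n\|\le L\mu\sqrt{N\dt}+\frac{L_\sigma\sqrt{\dt}}{2\mu\sqrt M}.
\]
Since $|\sigma^{-1}|\le L_\sigma/2$ on $[\Delta,1-\Delta]$, we have $\E\|\xi_n\|^{2}\le V:=L_\sigma^{2}\dt/(4\mu^{2})$.

Put $s=\min\{1,\eta/(24(\bar g+1)\sqrt NL)\}$. For a suitable polynomial $\Pi$, \eqref{eq:tuning} implies
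\[
\|b_n\|\le\eta/3,\quad\alpha\le s,\quad 36\alpha V\bar t\le p\eta^{2}s^{2}.
\]
Split the iterations into at most $\bar t/s$ blocks, each of duration between $s$ and $4s$. By Kolmogorov's inequality, the partial sums of $\alpha\xi_n$ within a block exceed $\eta s/3$ in norm with probability at most $36\alpha V/(\eta^{2}s)$. With probability at least $1-p$, this happens in no block.

On that event, interpolate linearly between the endpoints of the blocks. Within a block, all iterates and interpolated points lie within $4s(\bar g+1)$ of the first iterate. The slope differs from the block average of $\bg(\bth_n)$ by at most $2\eta/3$. That average differs from $\bg(\bth(t))$ by at most $8s(\bar g+1)\sqrt NL\le\eta/3$. So the interpolation is an $\eta$-path. \qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}
Generate all actions and transitions from independent uniform variables that do not depend on $\bth$. We claim that $(s_{j,h},a_{j,h})$ does not depend on $\theta_i$ if $j\ne i$ and $h\le\dist(i,j)$. This is clear for $h=0$. For $h\ge1$, the state $s_{j,h}$ is computed from $a_{j,h-1}$ and from states $s_{j',h-1}$ with $\dist(i,j')\ge h-1$. The case $j'=i$ arises only for an initial state, so the claim follows by induction.

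In the subcritical case, every $j\notin\Nk$ and $h<H$ satisfy $h\le\kappa+1\le\dist(i,j)$. Hence $J_H-\widehat J_i$ does not depend on $\theta_i$, which proves (i). In general, every term of $J-\widehat J_i$ that depends on $\theta_i$ has $h\ge h_0$. Summing \eqref{eq:score} with weights $\gamma^{h}$ over $h\ge h_0$ proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
\textbf{Subcritical case.} By Lemma~\ref{lem:local}(i), an $\eta$-path satisfies $\frac{d}{dt}J_H\ge\|\bg\|^{2}-\eta\|\bg\|\ge-\eta^{2}/4$. Since $|J-J_H|\le R\gamma^{H}/(1-\gamma)$, this proves (i) and the upper bound on $\mathcal{L}$.

For the lower bound, let each agent choose $b_i\in\{\pm1\}$ at step $0$, with mean $\tanh\theta_i$. Its state stores $b_i$ and a clock that stops at $H$. It earns $-\nu Rb_i$ at step $0$, nothing at steps $1,\dots,H-1$, and $Rb_i$ afterwards. The flow $\dot\theta_i=-\nu R/(N\cosh^{2}\theta_i)$ sends each $\theta_i$ to $-\infty$. Letting $\theta_i(0)\to\infty$ and $\nu\downarrow0$ gives losses tending to $2R\gamma^{H}/(1-\gamma)$.

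\textbf{Supercritical case.} It suffices to prove (ii). We have $H\ge\kappa+3$, and $\G$ contains a shortest path $i_0,i_1,\dots,i_{\kappa+1}$. Fix a spanning tree $\mathcal{T}$ that contains this path, rooted at $i_0$. Let $\nu=\epsilon/4$. Small constants $\delta\in(0,\gamma^{\kappa}]$ and $\omega\in(0,\nu/(2N)]$ are chosen below.

Agent $i$ has $\theta_i\in\mathbb{R}$. It plays $(b,\xi)\in\{\pm1\}\times\{\pm1,\pm\imath\}$ with probability
\[
\frac{1+(1-\nu)b\cos\omega\theta_i}{2}\cdot\frac{2+\re(\bar\xi e^{\imath\theta_i})}{8}.
\]
Assumption~\ref{as:policy} holds with $B=2$. Only the action $(b_i,\xi_i)$ at step $0$ has any effect. It satisfies $\E b_i=(1-\nu)\cos\omega\theta_i$ and $\E\xi_i=e^{\imath\theta_i}/4$.

Each state contains a clock that stops at $\kappa+3$. It contains the agent's first action from step $1$ on, and that of its parent $i'$ from step $2$ on. The value $Y=\im(\xi_{i_0}\bar\xi_{i_1})$ is relayed along the path, so that $i_k$ holds it at step $k+1$ for $k\ge1$. The rewards are the sums of the following terms.
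\begin{itemize}
\item Every agent earns $(1-\nu)Rb_i$ at every step.
\item Every $i\ne i_0$ earns $\frac{\nu R}{2}\re(\xi_i\bar\xi_{i'})$ at step $2$.
\item Agent $i_1$ earns $\frac{\nu R}{2}\delta Y$ at step $2$, and agent $i_{\kappa+1}$ earns $-\frac{\nu R}{2}\delta\gamma^{-\kappa}Y$ at step $\kappa+2$.
\end{itemize}
Assumption~\ref{as:reward} holds. The two payments involving $Y$ cancel in $J$ and in $\widehat J_{i_1}$, whereas $\widehat J_{i_0}$ contains only the first. No other agent influences $Y$.

Put $\lambda=\gamma^{2}\nu R/32$ and $U=\sum_{i\ne i_0}(1-\cos(\theta_i-\theta_{i'}))$. Then
\begin{align}
NJ&=\frac{(1-\nu)^{2}R}{1-\gamma}\sum_i\cos\omega\theta_i+\lambda(N-1-U),\label{eq:J1}\\
Ng_i&=-\lambda\,\partial_{\theta_i}U-A\omega\sin\omega\theta_i\notag\\
&\quad+\bm1\{i=i_0\}\,\lambda\delta\cos(\theta_{i_0}-\theta_{i_1}),\label{eq:g1}
\end{align}
where $A=(1-\nu)^{2}R(1-\gamma^{H})/(1-\gamma)$.

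If $\nabla U=0$, removing leaves of $\mathcal{T}$ one at a time shows that all $\sin(\theta_i-\theta_{i'})$ vanish, so $U$ is an even integer. By periodicity and compactness, $\|\nabla U\|\ge c_{\mathcal{T}}>0$ on $\{1/4\le U\le1/2\}$. Choose $\delta$, and then $\omega$ and $\eta$, so small that
\begin{gather*}
\lambda\delta+\sqrt NA\omega+N\eta<\lambda c_{\mathcal{T}},\\
NA\omega+N^{3/2}\eta\le\lambda\delta/4.
\end{gather*}
By the first inequality, $U$ decreases along an $\eta$-path whenever $1/4\le U\le1/2$. A path from $\bm0$ therefore has $U<1/2$ forever. By continuity, $|\theta_i-\theta_{i'}|<\pi/3$ on all tree edges.

Now sum \eqref{eq:g1} over $i$, using $\sum_i\partial_{\theta_i}U=0$. The second inequality gives $N\sum_i\dot\theta_i\ge\lambda\delta/4$, so the average $\bar\theta$ tends to infinity. Moreover, $|\omega\theta_i-\omega\bar\theta|\le\omega N\pi/3\le\nu$. By \eqref{eq:J1},
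\[
\Big|J-\frac{R\cos\omega\bar\theta}{1-\gamma}\Big|\le\frac{4\nu R}{1-\gamma}
\]
along the path, which proves (ii). \qed

\subsection{A driven chain of rotors}\label{app:gear}
Fix $u^\star\in(0,\pi/2)$, and put $y^\star=\sin u^\star$. Let $m\ge2$ and $q_1,\dots,q_m\in\{1,2\}$, with $q_1=q_m=1$. Define
\[
Q_j=q_1\cdots q_{j-1},\quad Q=Q_m,\quad\delta=y^\star/Q,
\]
where $Q_1=1$. Let $P(z)=z(3-|z|^{2})/2$. For $\bm z=(z_0,\dots,z_{m-1})\in\mathbb{C}^{m}$, with $z_m=1$, define
\begin{equation}\label{eq:F}
F(\bm z)=\sum_{j=1}^{m}\re\Big[P(z_{j-1})\,\overline{P(z_j)}^{\,q_j}\Big]
\end{equation}
and $f(\bm z)=(\imath z_1,0,\dots,0)$.

\begin{lemma}\label{lem:gear}
There are $c_1,C_1>0$, depending only on $u^\star$, such that the following holds if $m\delta\le c_1$. Let $\bm z(t)$ be absolutely continuous, with $\bm z(0)=(1,\dots,1)$ and
\begin{equation}\label{eq:rotor}
\dot{\bm z}=\Lambda(t)\big(\nabla F+\delta f\big)+e(t),\quad\|e(t)\|\le\delta^{2}.
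\end{equation}
Suppose that $\Lambda(t)$ is symmetric, and that $I/13\preceq\Lambda(t)\preceq I$ whenever $\max_j|z_j(t)|\le6/5$. Then, for all $t$,
\begin{align*}
F(\bm z(t))\le{}&\sum_{j=1}^{m}\sqrt{1-\delta^{2}Q_j^{2}}\\
&+C_1m\big(e^{-c_1\delta^{2}t/m^{2}}+\sqrt m\,\delta\big).
\end{align*}
\end{lemma}

\noindent\textbf{Proof.} Constants in this proof depend only on $u^\star$. Write $z_j=\varrho_je^{\imath\phi_j}$, with real angles that vary continuously from $\phi_j(0)=0$. Set $\varrho_m=1$ and $\phi_m=0$. The twists $u_j=\phi_{j-1}-q_j\phi_j$ satisfy
\begin{equation}\label{eq:telescope}
\sum_{j=1}^{m}Q_ju_j=\phi_0.
\end{equation}
Let $\bar u=(u^\star+\pi/2)/2$ and
\[
\Omega=\{|\varrho_j-1|\le1/5,\ |u_j|\le\bar u\ \text{for all }j\}.
\]
We work before the first time $t_e$ at which the path reaches the boundary of $\Omega$. Step~4 shows that there is no such time.

Let $\chi(\varrho)=\varrho(3-\varrho^{2})/2$, so that $1-\chi(\varrho)=(\varrho-1)^{2}(\varrho+2)/2$. Put
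\[
A_j=\chi(\varrho_{j-1})\chi(\varrho_j)^{q_j},\quad S_j=A_j\sin u_j.
\]
Then $F=\sum_jA_j\cos u_j$. On $\Omega$ we have $c\le A_j\le1$ and $\cos u_j\ge c$, and $\sum_j(1-A_j)$ lies between constant multiples of $\sum_j(\varrho_j-1)^{2}$. Define
\[
\Phi=F+\delta\phi_0,\quad\Gamma=\|\nabla\Phi\|,
\]
where the gradient is taken locally with respect to $\bm z$.

\emph{Step 1. Balance of forces.} The derivative $\partial_{\varrho_j}\Phi$ equals
\[
\frac{\chi'(\varrho_j)}{\chi(\varrho_j)}\big(A_{j+1}\cos u_{j+1}+q_jA_j\cos u_j\big),
\]
where the second summand is absent for $j=0$. Since $\chi'(\varrho)=3(1-\varrho^{2})/2$,
\begin{equation}\label{eq:radial}
\sum_j(\varrho_j-1)^{2}\le C\Gamma^{2}.
\end{equation}
The angular derivatives are $\partial_{\phi_0}\Phi=\delta-S_1$ and, for $1\le j<m$,
\[
\partial_{\phi_j}\Phi=q_jS_j-S_{j+1}=Q_{j+1}\Big(\frac{S_j}{Q_j}-\frac{S_{j+1}}{Q_{j+1}}\Big).
\]
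Their absolute values sum to at most $C\sqrt m\,\Gamma$, and $Q_j$ is nondecreasing. Summing from either end of the chain gives
\begin{align}
|S_j-S_mQ_j/Q|&\le C\sqrt m\,\Gamma,\label{eq:slow}\\
|S_j-y^\star Q_j/Q|&\le C\sqrt m\,\Gamma/\delta.\label{eq:fast}
\end{align}

\emph{Step 2. Distance to equilibrium under a given load.} For $|y|\le\sin\bar u$, let $w_j=w_j(y)=\arcsin(yQ_j/Q)$ and
\begin{equation}\label{eq:Ey}
E_y=\sum_j(\cos w_j+w_j\sin w_j)-F-y\phi_0/Q.
\end{equation}
By \eqref{eq:telescope},
\begin{align*}
E_y={}&\sum_j(1-A_j)\cos u_j\\
&+\sum_j\big[\cos w_j-\cos u_j-(u_j-w_j)\sin w_j\big].
\end{align*}
Taylor's formula on $[-\bar u,\bar u]$ therefore gives
\begin{equation}\label{eq:equiv}
cZ_y\le E_y\le CZ_y,
\end{equation}
where $Z_y=\sum_j(\varrho_j-1)^{2}+\sum_j(u_j-w_j(y))^{2}$. Also,
\[
|u_j-w_j(y)|\le C|S_j-yQ_j/Q|+C(1-A_j).
\]
Put $W=E_{y^\star}$. Taking $y=S_m$ and $y=y^\star$, and using \eqref{eq:radial}--\eqref{eq:fast}, we obtain
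\begin{equation}\label{eq:PL}
\min_{|y|\le\sin\bar u}E_y\le Cm^{2}\Gamma^{2},\quad W\le Cm^{2}\Gamma^{2}/\delta^{2}.
\end{equation}

\emph{Step 3. The path ascends $\Phi$.} We have $\nabla\phi_0=(\imath/\bar z_0,0,\dots,0)$. Since $q_1=1$ and $|u_1|\le C|S_1|\le C(\Gamma+\delta)$,
\begin{align*}
\|f-\nabla\phi_0\|&\le|\varrho_1-1|+|u_1|+|\varrho_0^{-1}-1|\\
&\le C(\Gamma+\delta).
\end{align*}
Hence $\dot{\bm z}=\Lambda\nabla\Phi+e'$ with $\|e'\|\le C\delta(\Gamma+\delta)$. For small $c_1$, Young's inequality yields
\begin{equation}\label{eq:ascent}
\dot\Phi\ge c\Gamma^{2}-C\delta^{4},\quad|\dot\phi_0|\le C(\Gamma+\delta^{2}).
\end{equation}
As $W+\Phi$ is constant, \eqref{eq:PL} gives
\begin{equation}\label{eq:W}
\dot W\le-\frac{c\delta^{2}}{m^{2}}\big(W-Cm^{2}\delta^{2}\big).
\end{equation}
Since $w_m(y^\star)=u^\star$, \eqref{eq:equiv} gives $c\le W(0)\le Cm$. For small $c_1$, \eqref{eq:W} then implies $W(t)\le W(0)$, that is, $\Phi\ge m$. As $F\le m$, it follows that $\phi_0\ge0$.

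\emph{Step 4. No gear slips.} Let $t_1\le\infty$ be the first time at which $\phi_0=\sum_jQ_jw_j(y^\star)$. For $t\le t_1$ with $t<t_e$, there is a unique $y(t)\in[0,y^\star]$ such that $\sum_jQ_jw_j(y(t))=\phi_0(t)$. It is a smooth function of $\phi_0(t)$. By \eqref{eq:Ey},
\[
\partial_yE_y=\frac1Q\Big(\sum_jQ_jw_j(y)-\phi_0\Big),
\]
which increases in $y$ and vanishes at $y(t)$. So $E(t):=E_{y(t)}$ is the minimum in \eqref{eq:PL}, and the variation of $y(t)$ does not contribute to $\dot E$. By \eqref{eq:ascent} and \eqref{eq:PL},
\begin{align*}
\dot E&=-\dot\Phi+(y^\star-y(t))\dot\phi_0/Q\\
&\le-c\Gamma^{2}+C\delta\Gamma+C\delta^{3}\\
&\le-cE/m^{2}+C\delta^{2}.
\end{align*}
Since $E(0)=0$, we get $E\le Cm^{2}\delta^{2}$ on this interval. If $t_1<t_e$, then $W(t_1)=E(t_1)$, and \eqref{eq:W} keeps $W\le Cm^{2}\delta^{2}$ afterwards.

Thus, at every $t<t_e$, some $y\in[0,y^\star]$ has $Z_y\le Cm^{2}\delta^{2}$. Therefore $|\varrho_j-1|\le Cm\delta$ and $|u_j|\le u^\star+Cm\delta$. For small $c_1$, these bounds keep the path a fixed distance from the boundary of $\Omega$, so it never reaches that boundary.

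Finally, \eqref{eq:W} gives $W(t)\le Cme^{-c\delta^{2}t/m^{2}}+Cm^{2}\delta^{2}$ for all $t$. By \eqref{eq:equiv} and the Cauchy--Schwarz inequality,
\[
F\le\sum_j\cos u_j\le\sum_j\cos w_j(y^\star)+C\sqrt{mW}.
\]
Since $\sin w_j(y^\star)=\delta Q_j$, the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:softmax}}\label{app:softmax}
Constants now depend only on $\gamma,\epsilon,D$. Choose $i_0,\dots,i_{\kappa+1}$ and the rooted tree $\mathcal{T}$ as in Appendix~\ref{app:threshold}.

\emph{Step 1. Choice of the chain.} Let $\cos u^\star=\epsilon/4$ and $c_2=\min\{c_1,\epsilon/(4C_1),y^\star\}$. For an integer $n_0$, put $m=2n_0(N-1)$. Let $\ell$ be the least integer such that
\[
\delta:=y^\star2^{-\ell}\le\min\{\gamma^{\kappa},c_2/m\}.
\]
Then $1\le\ell\le1+\log_2(m/c_2)+\kappa\log_2(1/\gamma)$. Since $\kappa\le N-2$, we can fix $n_0$, depending only on $\gamma$ and $\epsilon$, so that $\ell+1\le\epsilon m/4$. Minimality of $\ell$ gives $\delta\ge c\delta_0$.

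Set $q_j=2$ for $2\le j\le\ell+1$, and $q_j=1$ otherwise. Then $\delta Q_j=y^\star$ for $j\ge\ell+2$. The sum in Lemma~\ref{lem:gear} is thus at most $\epsilon m/2$, and $C_1\sqrt m\,\delta\le\epsilon/4$. Every curve as in that lemma therefore satisfies
\begin{equation}\label{eq:low}
F(\bm z(t))\le\epsilon m\quad\text{for }t\ge Cm^{2}/\delta^{2}.
\end{equation}

\emph{Step 2. Rotors as policies.} Take a depth-first tour of $\mathcal{T}$ that begins with the edge $i_0i_1$, and repeat it $n_0$ times. This gives a walk $o_0,\dots,o_m$ with $o_0=i_0$ and $o_1=i_1$. Assign $z_j$ to agent $o_j$ for $j<m$, and assign the $j$-th term of \eqref{eq:F} to the edge $o_{j-1}o_j$. Each tree edge receives $2n_0$ terms. Agent $i$ receives $n_i$ real coordinates, where $2\le n_i\le2n_0D$.

The actions are $\pm1$. Agent $i$ has one \emph{sampling state} $l\in\{1,\dots,n_i\}$ for each of its coordinates. Its mean action in that state is
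\[
x_{i,l}=\tanh\big((\theta_{i,l,+1}-\theta_{i,l,-1})/2\big),
\]
and the corresponding real coordinate of $\bm z$ is defined to be $\sqrt2\,x_{i,l}$. In particular, $|z_j|\le2$.

A \emph{sample} of agent $i$ is a pair $(l,a)$, with $l$ uniform and $a$ drawn from the policy at $l$. For each $l'$, the variable $n_ia\bm1\{l=l'\}$ has mean $x_{i,l'}$. Products over distinct independent samples give unbiased estimates of monomials. Each term of \eqref{eq:F} has degree at most six in the coordinates of either endpoint of its edge. It therefore has an unbiased estimate, bounded by $C$, based on six samples of each endpoint.

\emph{Step 3. Transitions.} An agent must return to the same sampling states in order to reuse the same parameters, so it cannot keep its own history. We let its neighbors keep it.

Agent $i$ is in a sampling state at the steps whose parity equals that of its depth in $\mathcal{T}$. At the other steps it is in a \emph{memory state}. A memory state holds one \emph{record} for each incident tree edge. A record is either a list of at most $12$ samples or the symbol ``closed''. Initially, agents of even depth are in independent uniform sampling states, and agents of odd depth hold empty lists. The transitions are as follows.
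\begin{itemize}
\item From a memory state, the agent moves to a uniform sampling state, whatever its action.
\item From sampling state $l$ with action $a$, the agent moves to a memory state. For each incident tree edge, it copies the record held by the other endpoint and appends $(l,a)$. If that record is closed or has length $12$, it writes ``closed'' instead.
\end{itemize}
At step $h\le12$, the record of each edge has length $h$. At step $12$, it contains six samples of each endpoint, all independent.

The memory states of $i_1,\dots,i_{\kappa+1}$ also hold a \emph{message}, initially zero. At step $2$, agent $i_1$ holds a record with one sample of $i_0$ and one of $i_1$. This record determines an unbiased estimate $Y$ of the bilinear function $\im(z_0\bar z_1)$, with $|Y|\le C$ and at most $C$ possible values. The message of $i_1$ is $Y$ when this record has length $2$, and zero otherwise. For $k\ge2$, agent $i_k$ copies the message of $i_{k-1}$ whenever it leaves a sampling state. Since $i_k$ has depth $k$, it holds $Y$ at step $k+1$ and no nonzero message at any other step.

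These rules are time-homogeneous and use only $s_{\mathcal{N}_i}$ and $a_i$. We define the kernels arbitrarily on configurations that never occur. Each agent has at most $C$ states.

\emph{Step 4. Rewards.} Rewards are zero in sampling states. In memory states they are the sums of the following terms.
\begin{itemize}
\item The holder of a record of length $12$ earns $\lambda\gamma^{-12}$ times the sum of the estimates of the terms assigned to that edge.
\item Agent $i_1$ earns $\lambda\delta\gamma^{-2}$ times its message.
\item Agent $i_{\kappa+1}$ earns $-\lambda\delta\gamma^{-\kappa-2}$ times its message.
\end{itemize}
Since $\delta\le\gamma^{\kappa}$, Assumption~\ref{as:reward} holds for $\lambda=cR$ with a small $c\le1$. The two message payments cancel after discounting, so
\[
J=\lambda F(\bm z)/N.
\]
We have $|P(z)|\le1$ for $|z|\le2$, and hence $F\le m$. Equality holds at $\bm z=(1,\dots,1)$. This point corresponds to mean actions $1/\sqrt2$ and $0$, and thus to a finite parameter $\bth^\star$. So $J^\star=\lambda m/N\ge\lambda$. The uniformly random policy has $\bm z=\bm0$ and $J=0$. This proves (i).

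\emph{Step 5. Dynamics.} Let $H\ge\max\{\kappa+3,13\}$. Every term of $F$ that depends on $\theta_i$ is paid at step $12$ to $i$ or a neighbor of $i$, so it appears in $\widehat J_i$. Only $i_0$ and $i_1$ influence $Y$. Both message payments appear in $\widehat J_{i_1}$, and only the first appears in $\widehat J_{i_0}$. Therefore
\[
g_i=\frac\lambda N\nabla_{\theta_i}\big(F+\bm1\{i=i_0\}\,\delta\im(z_0\bar z_1)\big).
\]
The gradient of $\im(z_0\bar z_1)$ with respect to $z_0$ is $\imath z_1$. If $X$ is the Jacobian of $\bth\mapsto\bm z$, we obtain
\[
\bg=\frac\lambda NX^{\top}(\nabla F+\delta f).
\]
Direct differentiation gives $XX^{\top}=\mathrm{diag}\big((1-x_{i,l}^{2})^{2}\big)\preceq I$. Together with $|z_1|\le2$, this proves (ii).

If $\max_j|z_j|\le6/5$, then $x_{i,l}^{2}\le0.72$, so $XX^{\top}\succeq I/13$. In the rescaled time $\lambda t/N$, an $\eta$-path from $\bth^\star$ with $\eta\le\lambda\delta^{2}/N$ therefore satisfies \eqref{eq:rotor} with $\Lambda=XX^{\top}$. By \eqref{eq:low}, $J(\bth(t))\le\epsilon J^\star$ for all $t\ge CNm^{2}/(\lambda\delta^{2})$. Since $m\le CN$, $\lambda=cR$ and $\delta\ge c\delta_0$, this proves (iii). \qed

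\end{document}
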